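\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks,hidelinks]{hyperref}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Secure multiparty computations on bounded real numbers,\\
with a dealer and without leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schemes for secure multiparty computation that work directly with real numbers
hide the data under large additive noise, and so trade leakage of information
against roundoff error. We show that real arithmetic itself imposes no such
trade-off. Consider a fixed number of honest-but-curious parties, supplied
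in advance with correlated random numbers by a trusted dealer who knows
the computation but not the data. The parties can evaluate exactly any real
arithmetic circuit whose values are bounded and whose divisors are bounded away
from zero, in such a way that no coalition short of all parties learns anything
beyond its own inputs and outputs. They only add, subtract, multiply,
and divide. The number of operations per gate, the magnitudes of all numbers,
and the absolute roundoff error per gate in units of the machine precision
stay below a constant that does not grow with the circuit.
Without division, zero leakage is impossible with bounded numbers.
In that case, order $\log\log(1/\delta)$ operations per gate suffice
for leakage $\delta$ per gate in total variation, and that many are necessary
even for one multiplication. As in earlier work, leakage is measured in exact
arithmetic and roundoff is analyzed separately.
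The constants are large, and we make no claim of practicality.
\end{abstract}

\section{Introduction}

Adding a uniformly random element of a finite field to a secret hides
the secret completely. The real line has no uniform probability distribution,
so adding independent noise to a real secret always leaves a trace of it.
Wider noise leaves a fainter trace, but pushes more digits of the secret off
the end of a floating-point number.

Guo, Hannun, Knott, van der Maaten, Tygert, and Zhu~\cite{guo} quantify this
tension for additive sharing and the multiplication of~\cite{beaver}.
With masks of size $\gamma$ and machine precision $\epsilon$, their bounds
for a squaring are of order $1/\gamma$ for the leakage and $\gamma^2\epsilon$
for the roundoff error, which balance at $\epsilon^{1/3}$.
The bound on leakage then grows with every further multiplication.
Real and complex versions of Shamir's scheme also leak.
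They include those of~\cite{soleymani}, which derives a trade-off
between privacy and accuracy, of~\cite{tjell}, and of~\cite{liu},
which gives differential privacy against all parties but one.
The optimal trade-off for a class of differentially private one-round
multiplications is the subject of~\cite{cadambe}.

The present paper asks whether the trade-off is a property of real arithmetic
or only of additive masks. It is only a property of the masks.
Theorem~\ref{main} gives a protocol with no leakage at all,
for arbitrarily long computations whose values are bounded and whose divisors
are bounded away from zero. For a fixed number of parties, the protocol uses
a constant number of additions, subtractions, multiplications, and divisions
per gate, on numbers of constant size.
By Theorem~\ref{roundoff}, its absolute roundoff error per gate is
of order $\epsilon$. The parties in~\cite{guo} never divide,
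and Theorems~\ref{nodivision} and~\ref{lower} settle that case too.
With numbers of constant size, the least possible leakage
of a division-free multiplication is positive,
but decays doubly exponentially in the number of operations.

We adopt the {\it honest-but-curious} model of~\cite{guo}. The parties obey
the protocol, and all but one of them may pool what they see.
A trusted dealer hands out random numbers before the data exist
and takes no further part. Unlike Beaver triples, our random numbers depend
on the circuit to be evaluated. We do not restrict how the dealer samples them.

The results have three further limits.
First, our statements about leakage, like those of~\cite{guo}, concern exact
real arithmetic. We do not bound what the low-order bits of rounded messages
might reveal. Second, our constants are very large and grow rapidly
with the number of parties, and we report no implementation.
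Third, the subject is arithmetic alone. Parties who may quantize their data
and compute in a finite field have long had perfect privacy,
by~\cite{bgw} and~\cite{beaver}, and can emulate floating-point numbers
as in~\cite{aliasgari}. Our parties never branch, compare, round to an integer,
or reduce modulo anything.

Several ingredients are borrowed. Uniform masks on a circle are standard
for sharing real secrets; see~\cite{chor} and~\cite{dibert}.
Publishing masked values whose masks are known to a dealer is the approach
of~\cite{tinytable} and~\cite{boyle} over finite groups.
That a random rotation hides everything about two vectors except their inner
products is folklore, and letting several parties play the part of one is
a technique developed in~\cite{hirt}.
Over a finite field, a random multiplier hides a nonzero number,
as in the inversion of~\cite{barilan}.
Our main new tool, Theorem~\ref{multiplier}, is a real substitute
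for that multiplier which is both exact and bounded.

Section~\ref{smpc} describes the protocol.
Section~\ref{leakage} states its guarantees on leakage and roundoff.
Section~\ref{polynomials} treats computations without division.
Appendices~\ref{multproof}--\ref{lowerproof} contain the proofs.

Below, $i$ is the imaginary unit and $\T$ is the unit circle in the complex
plane. The parties store a complex number as two real numbers.

\section{Secure multiparty computations}
\label{smpc}

Subsection~\ref{model} fixes the model. Subsection~\ref{circle} reduces every
gate to one task, that of revealing the phase of a secret polynomial
at a public point. Subsection~\ref{two-party} performs that task
with two parties, and Subsection~\ref{several} with any number.

\subsection{Circuits and protocols}
\label{model}

A {\it circuit} is a sequence of $L$ wires with real values $X_1$, \dots, $X_L$.
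Each wire is either an input belonging to one of $n$ parties, or a {\it gate},
that is, the sum, difference, product, or quotient of two earlier wires.
Constants count as inputs. Certain wires are outputs for certain parties.
Given $\beta \ge 1$, we call an evaluation of the circuit, and its inputs,
{\it admissible} if every wire has absolute value at most $\beta$
and every divisor has absolute value at least $1/\beta$.

In a {\it protocol}, the dealer gives each party a finite list of real numbers.
Their joint distribution may depend on the circuit and on $\beta$,
but not on the inputs. The parties then perform a fixed sequence
of {\it operations}. In an operation, one party either adds, subtracts,
multiplies, or divides two numbers that it holds,
or broadcasts one number to the other parties.
Fixed constants count among the dealer's numbers.

The {\it view} of a coalition consists of its members' inputs,
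their numbers from the dealer, and all messages.
Take a coalition that omits at least one party, and two admissible lists
of inputs for which the coalition has the same inputs and the same outputs.
The {\it leakage} of the protocol is the supremum, over all such choices,
of the total variation distance between the two distributions of the view.

\subsection{Masks on the circle}
\label{circle}

The Cayley transform
\begin{equation}
\label{cayley}
z(X) = \frac{1+iX}{1-iX}
\end{equation}
maps the real line into $\T$. The dealer draws independent keys
$\kappa_1$, \dots, $\kappa_L$ uniformly from $\T$.
The masked value of wire $j$ is
\begin{equation}
\label{masked}
c_j = \kappa_j \, z(X_j).
\end{equation}
A {\it label} of $c \in \T$ is a pair $(Sc, S)$ with $1/5 \le S \le 1/2$.
The protocol goes through the wires in order
and publishes a label of each $c_j$.
Whenever a party needs a {\it scale} $S$, the dealer supplies a fresh one,
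uniform over $[1/4, 1/2]$ and independent of everything else.
(The scales matter only in Section~\ref{polynomials}.)

If $(a, S)$ is a label of $c_j$, then
\begin{equation}
\label{decode}
D_j = S + \re(\overline{\kappa_j}\, a) = \frac{2S}{1+X_j^2}
\quad\hbox{and}\quad
N_j = \im(\overline{\kappa_j}\, a) = X_j D_j.
\end{equation}
A party entitled to the output $X_j$ receives $\kappa_j$ from the dealer
and computes $N_j/D_j$.
The owner of an input $X_j$ receives the principal root $\sqrt{\kappa_j}$
and a scale $S$, forms $W = \sqrt{\kappa_j}\,(1+iX_j)$,
and broadcasts the label $(SW^2/|W|^2, S)$.

\begin{table}
\begin{center}
\begin{tabular}{lll}
$X_l$ & $N$ & $D$ \\\hline
$X_j \pm X_k$ & $N_j D_k \pm N_k D_j$ & $D_j D_k$ \\
$X_j X_k$ & $N_j N_k$ & $D_j D_k$ \\
$X_j / X_k$ & $N_j D_k$ & $D_j N_k$
\end{tabular}
\end{center}
\caption{The value of a gate as a fraction $X_l = N/D$}
\label{gates}
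\end{table}

For a gate $l$ with operands $j$ and $k$, we take $N$ and $D$
from Table~\ref{gates} and set
\begin{equation}
\label{gatepoly}
p(x) = 25 \beta^5 \sqrt{\kappa_l} \, (D + iN),
\end{equation}
where $x$ lists the six real numbers in the labels of the two operands.
This is a quadratic polynomial in $x$ whose coefficients depend only
on the keys. For admissible inputs, (\ref{decode}) gives
$D_j, D_k \ge 1/(5\beta^2)$, so that
\begin{equation}
\label{phase}
|p(x)| \ge 1 \quad\hbox{and}\quad p(x) \big/ \overline{p(x)} = c_l.
\end{equation}

We say that a complex polynomial in $d$ real variables has {\it size} $d$
if its degree and the moduli of its coefficients are at most $d$.
After adding unused variables, (\ref{gatepoly}) has a size that depends only
on $\beta$. The following task therefore remains.
The dealer knows a polynomial $p$ of size $d$.
Later, all parties learn a point $x \in [-1,1]^d$ with $|p(x)| \ge 1$.
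They must publish a label of $p(x)/\overline{p(x)}$ and learn nothing else
about $p$. We call this {\it opening} $p$ at $x$.
The difficulty lies in hiding $|p(x)|$, which depends on the operands.

\subsection{Two-party computations}
\label{two-party}

We hide $|p(x)|$ by multiplying $p(x)$ by a random real number $\lambda$.
No multiplier with a fixed distribution can work, since taking logarithms
turns it into an additive mask. The distribution of $\lambda$ has to adapt
to $|p(x)|$, even though the dealer never sees $x$ and the parties never see $p$.
The next theorem, whose proof is in Appendix~\ref{multproof}, arranges this.
One party computes a random point $J \in \T$ as a rational function of $x$,
and the dealer correlates $\lambda$ with the coefficients of that function.

\begin{theorem}
\label{multiplier}
Suppose that $d$ is a positive integer. Then, there exist a constant $C$ and,
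for each polynomial $p$ of size $d$, a pair of dependent random functions
$w(x)$ and $\lambda(x, J)$ with the following properties.
\begin{enumerate}
\item[(a)] The function $w$ is a complex polynomial of degree at most $2d$,
with coefficients of modulus at most $C$ and no zeros in $[-1,1]^d$.
Its distribution is the same for every $p$, and
\begin{equation}
\label{tail}
\Prob\Bigl\{\, \min_{x \in [-1,1]^d} |w(x)| < t^{-C} \Bigr\} \le C e^{-t}
\quad\hbox{for all } t \ge 1.
\end{equation}
\item[(b)] The product $\lambda(x, J)\, p(x)$ is a linear combination
of the monomials $x^\mu J^m$ with $|\mu| \le C$ and $-5 \le m \le 5$,
with coefficients of modulus at most $C$.
\item[(c)] If $x \in [-1,1]^d$ and $|p(x)| \ge 1$, then, for every $J \in \T$,
the number $\lambda(x, J)$ is real and
\begin{equation}
16 \le |\lambda(x, J)\, p(x)| \le 38.
\end{equation}
\item[(d)] If $x \in [-1,1]^d$, $|p(x)| \ge 1$, and $J = w(x)/\overline{w(x)}$,
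then the distribution of $\lambda(x, J)\, |p(x)|$ is symmetric about $0$
and depends on neither $p$ nor $x$.
\end{enumerate}
\end{theorem}

Let $\Phi(x, J) \in \mathbb{C}^M$ list the monomials in (b),
followed by one zero. Let $b \in \mathbb{C}^M$ list the complex conjugates
of the coefficients of $\lambda p$, followed by the nonnegative number
that brings the Euclidean norm $\|b\|$ up to $C\sqrt{M}$. Then
\begin{equation}
\label{inner}
b^* \Phi(x, J) = \lambda(x, J)\, p(x),
\end{equation}
where $b^*$ is the conjugate transpose of $b$.
The dealer draws $(w, \lambda)$ and an independent Haar-distributed
$M \times M$ unitary matrix $U$, and the parties follow Table~\ref{ledger}.
By~(\ref{inner}), line~5 gives $W = S_2\, \lambda(x, J)\, p(x)$.
This is a nonzero real multiple of $p(x)$,
so line~6 is a label of $p(x)/\overline{p(x)}$.

\begin{table}
\begin{center}
\begin{tabular}{llll}
line & source & party 1 & party 2 \\\hline
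1 & earlier messages & $x$ & $x$ \\
2 & dealer & $v = Ub$, scale $S_1$ & $w$, $U$, scale $S_2$ \\
3 & lines 1 and 2 & & $J = w(x)^2/|w(x)|^2$ \\
4 & party 2 broadcasts & $y$ & $y = S_2\, U \Phi(x, J)/\sqrt{M}$ \\
5 & lines 2 and 4 & $W = \sqrt{M}\, v^* y$ & \\
6 & party 1 broadcasts & $(S_1 W^2/|W|^2,\, S_1)$ & $(S_1 W^2/|W|^2,\, S_1)$
\end{tabular}
\end{center}
\caption{What two parties hold while opening $p$ at $x$}
\label{ledger}
\end{table}

\subsection{Several-party computations}
\label{several}

Lines~5 and~6 of Table~\ref{ledger} are themselves an opening,
namely that of the polynomial
\begin{equation}
\label{next}
p'(y) = \sqrt{M}\, v^* y
\end{equation}
in the real and imaginary parts of $y$. Indeed, $p'$ has a size depending only
on $d$, the point $y$ is public, $\|y\| \le 1/2$, and $|p'(y)| \ge 16 S_2 \ge 1$.
We can therefore define openings by recursion on $n$.
If $n = 1$, the dealer gives the party $p$ and a scale $S$,
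and the party broadcasts $(S p(x)^2/|p(x)|^2, S)$.
If $n \ge 2$, party $n$ performs lines~2--4 in the role of party~2,
and then parties $1$, \dots, $n-1$ open $p'$ at $y$.
The dealer can prepare this inner opening in advance, with fresh randomness,
because $v$ does not depend on $x$.

The complete protocol opens~(\ref{gatepoly}) once for each gate.
Given the keys, the dealer prepares these openings independently of one another.

\section{Information leakage}
\label{leakage}

Our main result, proven in Appendix~\ref{mainproof}, is that the protocol
reveals nothing.

\begin{theorem}
\label{main}
Suppose that $n \ge 2$ and $\beta \ge 1$. Then, there is a constant $K$,
depending only on $n$ and $\beta$, such that for every circuit with $L$ wires
the protocol of Section~\ref{smpc} uses at most $KL$ operations.
In exact arithmetic and on admissible inputs, it never divides by zero,
every number in it has absolute value at most $K$, its outputs are exact,
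and its leakage is $0$.
\end{theorem}

In terms of the mutual information $I$ used in~\cite{guo},
every coalition that omits a party has
\begin{equation}
I(\hbox{all inputs};\ \hbox{its view} \mid \hbox{its own inputs and outputs}) = 0,
\end{equation}
for every prior on the admissible inputs and however long the computation.

To describe roundoff, we define an {\it $\eta$-perturbed evaluation}
of a circuit to be a plaintext evaluation in which an error of absolute value
at most $\eta$ is added to each wire as it is computed.
Appendix~\ref{roundproof} proves that the protocol is as accurate as such
an evaluation, with $\eta$ a constant multiple of the machine precision.

\begin{theorem}
\label{roundoff}
Suppose that $n \ge 2$ and $\beta \ge 1$. Then, there is a constant $K$,
depending only on $n$ and $\beta$, with the following property.
Run the protocol of Section~\ref{smpc} with relative error at most
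$\epsilon \le 1/K$ in each arithmetic operation and in each number
from the dealer. Assume that no computed divisor is exactly zero,
and that every $K\epsilon$-perturbed evaluation of the circuit
on the given inputs is admissible.
Then, the computed outputs are all within $K\epsilon$ of the outputs
of a single $K\epsilon$-perturbed evaluation.
\end{theorem}

\section{Polynomial approximations}
\label{polynomials}

We now forbid division. Subsection~\ref{Newton} replaces it with an iteration,
at the price of a little leakage, and Subsection~\ref{optimal} shows
that the resulting number of operations has the best possible order.

\subsection{Newton iterations}
\label{Newton}

Apart from the final quotients $N_j/D_j$, every division in the protocol
computes $W^2/|W|^2$ for some bounded nonzero complex number $W$.
Instead, we start from $(A, R) = (W^2, |W|^2)/C'$,
with a constant $C'$ large enough that $R \le 1$, and repeat
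\begin{equation}
\label{goldschmidt}
(A, R) \leftarrow (2 - R) \, (A, R).
\end{equation}
This is the form given by~\cite{goldschmidt} to Newton's iteration
for a reciprocal. Each step squares $1-R$ and leaves $A/R$ unchanged.
Stopping early turns out to alter only the scale of a message,
which is random anyway. Appendix~\ref{newtonproof} deduces the following.

\begin{theorem}
\label{nodivision}
Suppose that $n \ge 2$ and $\beta \ge 1$. Then, there is a constant $K$,
depending only on $n$ and $\beta$, such that for every $0 < \delta \le 1/16$
and every circuit with $L$ wires there is a protocol without division that uses
at most $KL \ln\ln(1/\delta)$ operations.
In exact arithmetic and on admissible inputs, every number in it has absolute
value at most $K$, it delivers each output as a pair $(N, D)$ with $D \ge 1/K$
and $N/D$ exactly correct, and its leakage is at most $L\delta$.
\end{theorem}

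\subsection{A matching lower bound}
\label{optimal}

The last theorem, proven in Appendix~\ref{lowerproof}, applies
to every protocol without division, whatever its dealer does
and however many rounds it has.

\begin{theorem}
\label{lower}
Suppose that two parties hold $X_1 \in [-1,1]$ and $X_2 \in [-1,1]$,
and that the only output is $X_1 X_2$, for party~2.
Suppose that a protocol with $M$ operations, none of them a division,
delivers this output as a pair $(N, D)$ with $|D| \ge 1/K$ and $N/D = X_1X_2$,
and that all its numbers have absolute value at most $K$, where $K \ge 2$.
Then, its leakage $\delta$ satisfies
\begin{equation}
\label{lowerbound}
\delta \ge (2K)^{-(2M+16)\, 4^M}.
\end{equation}
\end{theorem}

Thus Theorem~\ref{main} is false without division.
For each sufficiently large fixed $K$, Theorems~\ref{nodivision}
and~\ref{lower} show that a division-free two-party multiplication
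with leakage at most $\delta$ costs $\Theta(\log\log(1/\delta))$ operations
as $\delta \to 0$.

\appendix

\section{Proof of Theorem~\ref{multiplier}}
\label{multproof}

The proof has three steps. A polynomial approximation to $1/|p(x)|$ first
reduces the modulus to be hidden to $e^\eta$, with $\eta$ small.
Next, we multiply by a random number and apply a polynomial $g$
that folds the line, so that the endpoints of the resulting range do not move
with $\eta$. By Lemma~\ref{fold} below, a small change in the density
of the random number then removes all dependence on $\eta$.
Finally, Lemma~\ref{kernel} below lets the dealer make that change
without knowing $x$.

We use the notation
\begin{equation}
\label{notation}
g(t) = 3t^5 - 25t^3 + 60t, \qquad
h(\alpha) = \ln\Bigl(1 + \frac{\cos\alpha}{100}\Bigr), \qquad
I_a = [-a,\, a + \ln 2].
\end{equation}
We have $|h| \le 0.011$. Since $g'(t) = 15(t^2-1)(t^2-4)$, the polynomial $g$
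rises from $g(0) = 0$ to $g(1) = 38$, falls to $g(2) = 16$,
and rises thereafter. Moreover, $g(0.5) > 16$, $g(2.4) < 38$,
and $0.5 < e^u < 2.4$ for $u \in I_{0.171}$. Hence
\begin{equation}
\label{range}
16 \le g(e^u) \le 38 \quad\hbox{for } u \in I_{0.171}.
\end{equation}

We call a family of smooth functions {\it Gevrey} if there is one constant $C$
such that all their derivatives of order $k$ are bounded by $C^{k+1} (k!)^2$,
for every $k \ge 0$. We need the following standard facts, for which
see Chapter~1 of~\cite{rodino}.
There are Gevrey cutoff functions with values in $[0,1]$, equal to 1 on a given
compact set and supported in a given neighborhood of it.
Functions that are holomorphic and uniformly bounded on a fixed complex
neighborhood of a compact real set are Gevrey on that set.
Sums, products, derivatives, compositions, and averages preserve the property.
Lastly, repeated integration by parts bounds the Fourier coefficients
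of a periodic Gevrey family, at frequency $k$, by $C \exp(-|k|^{1/2}/C)$.
In this appendix, $C$ denotes various constants depending only on $d$.

\medskip
{\it Reducing the modulus.}
Write $\sigma = |p(x)|^2$, which is a real polynomial in $x$.
Choose $\Sigma \ge 1$ such that $\sigma \le \Sigma$ on $[-2,2]^d$
for every $p$ of size $d$.
Let $q$ be a Taylor polynomial of $\sigma^{-1/2}$ about $\Sigma$,
of a degree to be chosen. The Taylor series converges in the disk
$|\sigma - \Sigma| < \Sigma$. As the degree grows,
$\ln(\sqrt{\sigma}\, q(\sigma))$ therefore tends to 0 uniformly
on a fixed complex neighborhood of $[1/2, \Sigma]$.

Take Gevrey cutoffs $\chi_1(x)$, equal to 1 on $[-1,1]^d$ and supported
in $(-2,2)^d$, and $\chi_2(\sigma)$, equal to 1 on $[1, \Sigma]$
and supported in $\sigma > 1/2$. Define
\begin{equation}
\label{eta}
\eta_p(z) = \chi_1(x)\, \chi_2(\sigma) \ln\bigl(\sqrt{\sigma}\, q(\sigma)\bigr),
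\qquad z = (z(x_1), \dots, z(x_d)),
\end{equation}
and extend $\eta_p$ by zero to all of $\T^d$.
Since $x_j = \tan(\frac12 \arg z_j)$, the functions $\eta_p$,
for all $p$ of size $d$ and all $q$ of sufficiently high degree,
form a single Gevrey family on $\T^d$.
They tend to 0, uniformly in $p$ and $z$, as the degree of $q$ grows.

\medskip
{\it The dealer's density.}
Lemma~\ref{fold} supplies a probability density $f(s)$
and a correction $\phi(s, \alpha, \eta)$.
Since $\phi$ has mean zero in $\alpha$, we can expand
\begin{equation}
\label{fourier}
\phi(s, \alpha, \eta_p(z))
= \sum_{m \ne 0} \sum_{k \in \mathbb{Z}^d} \phi_{m,k}(s)\, e^{im\alpha} z^k,
\end{equation}
where $z^k = z_1^{k_1} \cdots z_d^{k_d}$. By the Gevrey property,
\begin{equation}
\label{decay}
|\phi_{m,k}(s)| \le C \exp\bigl(-(|m|+|k|)^{1/2}/C\bigr),
\end{equation}
uniformly in $s$, $p$, and $q$. Because $\phi$ vanishes at $\eta = 0$,
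each $\phi_{m,k}(s)$ also tends to 0, uniformly in $s$ and $p$,
as the degree of $q$ grows.

Lemma~\ref{kernel} supplies a random pair $(w, \theta)$
and positive numbers $\nu_{m,k}$. Set
\begin{equation}
\label{tilt}
\Psi(s, \psi, \theta) = \sum_{m \ne 0} \sum_{k \in \mathbb{Z}^d}
\frac{\phi_{m,k}(s)}{\nu_{m,k}}\, \psi^m \theta^k
\end{equation}
for $\psi \in \T$ and $\theta \in \T^d$.
By~(\ref{decay}) and~(\ref{nubound}), the terms are dominated by a fixed
convergent series. Hence $\Psi$ tends to 0, uniformly in its arguments
and in $p$, as the degree of $q$ grows.
We now fix $q$, depending only on $d$, so that $|\eta_p| \le 0.01$
and $|\Psi|$ is at most the constant value of $f$ on $I_{0.1}$.

The function $\Psi$ is real, since $\nu_{-m,-k} = \nu_{m,k}$.
It vanishes for $s \notin I_{0.1}$ and has mean zero in $\psi$.
Thus, for each $\theta$, the function $f(s) + \Psi(s, \psi, \theta)$ is
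a probability density for $(s, \psi)$, with respect to Lebesgue measure times
the uniform distribution on $\T$.
The dealer draws $(w, \theta)$, then draws $(s, \psi)$ from this density,
and finally draws an independent fair sign $\pm$. The multiplier is
\begin{equation}
\label{lambda}
\lambda(x, J) = \pm\, T \, (3\sigma^2 T^4 - 25 \sigma T^2 + 60),
\qquad
T = q(\sigma)\, e^s \Bigl(1 + \frac{\psi J^{-1} + \overline{\psi} J}{200}\Bigr).
\end{equation}

\medskip
{\it Verification.}
Property (a) is part of Lemma~\ref{kernel}.
Property (b) follows from~(\ref{lambda}), since $s \in I_{0.15}$.
Now let $x \in [-1,1]^d$, $|p(x)| \ge 1$, and $J \in \T$,
and define $\alpha$ by $e^{i\alpha} = \psi/J$.
Both cutoffs in~(\ref{eta}) equal 1, so
\begin{equation}
\label{folded}
\lambda(x, J)\, |p(x)| = \pm\, g(\sqrt{\sigma}\, T)
= \pm\, g\bigl(e^{s + \eta_p(z) + h(\alpha)}\bigr).
\end{equation}
The exponent lies in $I_{0.171}$, and (c) follows from~(\ref{range}).

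Finally, let $J = w(x)/\overline{w(x)}$. Given $(w, \theta)$,
the pair $(s, \alpha)$ has density $f(s) + \Psi(s, e^{i\alpha} J, \theta)$
with respect to $ds\, d\alpha/(2\pi)$. We average over $(w, \theta)$,
using~(\ref{tilt}), (\ref{moments}), and~(\ref{fourier}).
The unconditional density of $(s, \alpha)$ is then
\begin{equation}
f(s) + \sum_{m \ne 0} \sum_{k \in \mathbb{Z}^d}
\frac{\phi_{m,k}(s)}{\nu_{m,k}}\, e^{im\alpha}\, \E(J^m \theta^k)
= f(s) + \phi(s, \alpha, \eta_p(z)).
\end{equation}
By Lemma~\ref{fold}, the distribution of~(\ref{folded}) does not depend
on $\eta_p(z)$. This proves (d). It remains to prove the two lemmas.

\begin{lemma}
\label{fold}
Suppose that $f$ is a Gevrey probability density, supported in $I_{0.15}$
and equal to a positive constant on $I_{0.1}$.
Then, there is a real Gevrey function $\phi(s, \alpha, \eta)$,
defined for $|\eta| \le 0.01$, that is $2\pi$-periodic with mean zero
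in $\alpha$, vanishes when $\eta = 0$ or $s \notin I_{0.1}$, and makes
\begin{equation}
\label{invariant}
\frac{1}{2\pi} \int_0^{2\pi} \int_{-\infty}^{\infty}
\tau\Bigl(g\bigl(e^{s + \eta + h(\alpha)}\bigr)\Bigr)
\bigl(f(s) + \phi(s, \alpha, \eta)\bigr) \, ds \, d\alpha
\end{equation}
independent of $\eta$ for every smooth function $\tau$.
\end{lemma}

\begin{proof}
Write $G(u) = g(e^u)$ and $H(u) = \tau(G(u))$, and define
\begin{equation}
F(u) = \frac{1}{2\pi} \int_0^{2\pi} f(u - h(\alpha)) \, d\alpha,
\qquad
P_\eta(u) = \eta \int_0^1 F(u - \eta r) \, dr.
\end{equation}
Then $P_\eta(u)$ is Gevrey in $(u, \eta)$. As a function of $u$,
it is constant on $I_{0.079}$ and vanishes outside $I_{0.171}$.
Also $P_\eta'(u) = F(u) - F(u-\eta)$.
The part of~(\ref{invariant}) that involves $f$ is therefore
\begin{equation}
\label{fpart}
\int H(u)\, F(u-\eta) \, du = \int H(u)\, F(u) \, du + \int H'(u)\, P_\eta(u) \, du.
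\end{equation}

For $0 < u < \ln 2$, let $u_- < 0$ and $u_+ > \ln 2$ be the other two points
at which $G$ takes the value $G(u)$. Both are analytic functions of $u$. Put
\begin{equation}
\label{Q}
Q_\eta(u) = P_\eta(u) - P_\eta(u_-) - P_\eta(u_+)
\end{equation}
for $0 < u < \ln 2$, and $Q_\eta(u) = 0$ otherwise.
When $u$ is near 0, both $u$ and $u_-$ lie in $I_{0.079}$,
while $u_+ > \ln 2.4$ lies outside $I_{0.171}$.
When $u$ is near $\ln 2$, both $u$ and $u_+$ lie in $I_{0.079}$,
while $u_- < \ln 0.5$ lies outside $I_{0.171}$.
So $Q_\eta$ vanishes on fixed neighborhoods of 0 and $\ln 2$,
and $Q_\eta(u)$ is Gevrey in $(u, \eta)$.

We substitute $y = G(u)$ on each of the three intervals where $G$ is monotone.
By~(\ref{range}), only $16 \le y \le 38$ contributes.
With $u_- < u_0 < u_+$ denoting the three solutions of $G = y$, we obtain
\begin{equation}
\label{balance}
\int H'(u) \bigl(P_\eta(u) - Q_\eta(u)\bigr) \, du
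= \int_{16}^{38} \tau'(y)
\bigl(P_\eta(u_-) - P_\eta(u_0) + Q_\eta(u_0) + P_\eta(u_+)\bigr) \, dy = 0.
\end{equation}

Let $\rho > 0$ be the mean of $h'(\alpha)^2$ over a period, and define
\begin{equation}
\phi(s, \alpha, \eta) = \frac{1}{\rho} \, \frac{\partial}{\partial \alpha}
\Bigl( h'(\alpha)\, Q_\eta\bigl(s + \eta + h(\alpha)\bigr) \Bigr).
\end{equation}
This function is Gevrey, has mean zero in $\alpha$,
and vanishes when $\eta = 0$ or $s \notin I_{0.021}$.
We integrate by parts in $\alpha$ and then integrate over $s$.
The part of~(\ref{invariant}) that involves $\phi$ becomes
$-\int H'(u)\, Q_\eta(u) \, du$.
By~(\ref{fpart}) and~(\ref{balance}), the whole of~(\ref{invariant}) equals
$\int H(u)\, F(u) \, du$, which does not involve $\eta$.
\end{proof}

\begin{lemma}
\label{kernel}
Suppose that $d$ is a positive integer. Then, there are a random polynomial $w$
satisfying (a) of Theorem~\ref{multiplier} and a random point
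$\theta \in \T^d$ such that, for every $x \in [-1,1]^d$,
the point $J = w(x)/\overline{w(x)}$ satisfies
\begin{equation}
\label{moments}
\E(J^m \theta^k) = \nu_{m,k} \, z^k
\end{equation}
for all integers $m \ne 0$ and all $k \in \mathbb{Z}^d$.
Here, $z = (z(x_1), \dots, z(x_d))$, and the numbers $\nu_{m,k} = \nu_{-m,-k}$
are independent of $x$ and satisfy
\begin{equation}
\label{nubound}
\nu_{m,k} \ge \exp\bigl(-C (|m|+|k|)^{1/3}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We draw the following independently: $\omega$, $\theta_1$, \dots, $\theta_d$
uniformly from $\T$; fair signs $\xi_1$, \dots, $\xi_d$;
and $r_0$, \dots, $r_d$ from the density on $(0,1)$ proportional
to $\exp(-(1-r)^{-1/3})$. The normalizing factor of that density exceeds 1.
Set
\begin{equation}
\zeta = r_0 \prod_{j=1}^d \frac{1 - r_j}{1 - r_j (z_j/\theta_j)^{\xi_j}},
\end{equation}
so that $|\zeta| \le r_0 < 1$. Multiplying the numerator and denominator
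of the $j$th factor by $1 - i\xi_j x_j$ expresses $\zeta$ as $A(x)/B(x)$.
Here $A$ and $B$ are polynomials of degree at most $d$
with bounded coefficients, and $|B(x)| \ge \prod_{j=1}^d (1-r_j)$. Define
\begin{equation}
w = \overline{B} \, (\omega B + \overline{\omega} A)
= |B|^2 \, (\omega + \overline{\omega} \zeta).
\end{equation}
Then $|w(x)| \ge (1-r_0) \prod_{j=1}^d (1-r_j)^2$.
Since $\Prob\{1 - r_j < t^{-3}\} \le C e^{-t}$, property (a) holds.

We have $J = (\omega^2 + \zeta)/(1 + \overline{\zeta} \omega^2)$.
For $m \ge 1$, the mean-value property of holomorphic functions shows
that the average of $J^m$ over $\omega$ is
\begin{equation}
\zeta^m = r_0^m \prod_{j=1}^d \sum_{l=0}^{\infty}
\binom{m+l-1}{l} (1-r_j)^m \, r_j^l \, (z_j/\theta_j)^{\xi_j l}.
\end{equation}
Multiplying by $\theta^k$ and averaging over $\theta$ retains only the terms
with $\xi_j l = k_j$. This gives~(\ref{moments}) for $m \ge 1$, with
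\begin{equation}
\label{nuproduct}
\nu_{m,k} \ge 2^{-d} \, \E(r_0^m) \prod_{j=1}^d
\binom{m+|k_j|-1}{|k_j|} \E\bigl((1-r_j)^m \, r_j^{|k_j|}\bigr).
\end{equation}

To bound the factors, we use the beta integral
\begin{equation}
\binom{m+l-1}{l} \int_0^1 (1-r)^m \, r^l \, dr = \frac{m}{(m+l)(m+l+1)}.
\end{equation}
Under the probability density proportional to $(1-r)^m r^l$, the mean
of $1/(1-r)$ is $(m+l+1)/m \le l+2$.
Jensen's inequality for the convex decreasing function $\exp(-y^{1/3})$ gives
\begin{equation}
\binom{m+l-1}{l} \E\bigl((1-r_j)^m \, r_j^l\bigr)
\ge \frac{m \, \exp(-(l+2)^{1/3})}{(m+l)(m+l+1)}.
\end{equation}
Restricting to $1/(4m) \le 1 - r_0 \le 1/(2m)$ gives
$\E(r_0^m) \ge \exp(-(4m)^{1/3})/(8m)$.
Inserting these bounds in~(\ref{nuproduct}) proves~(\ref{nubound})
for $m \ge 1$. Complex conjugation gives the case $m \le -1$,
with $\nu_{m,k} = \nu_{-m,-k}$.
\end{proof}

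\section{Proof of Theorem~\ref{main}}
\label{mainproof}

By~(\ref{phase}), Lemma~\ref{opening} below, and induction over the wires,
the protocol publishes a label of every $c_j$.
The outputs are then exact by~(\ref{decode}).
The lemma also bounds the number of operations and the sizes of the numbers.

To bound the leakage, fix admissible inputs and a coalition that omits a party.
Call the {\it record} of wire $l$ the messages sent for that wire,
together with the coalition's numbers from the dealer for that wire,
other than keys and their roots. Condition on all the keys
and on everything that happens for earlier wires.
If $l$ is an input, then its record consists of $(Sc_l, S)$
with a fresh scale $S$. If $l$ is a gate, then Lemma~\ref{opening} shows
that the distribution of its record depends only on $c_l$ and on the labels
of its operands, which belong to earlier records.
By induction, the joint distribution of all records, given the keys,
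depends on the keys and inputs only through $(c_1, \dots, c_L)$.

The rest of the view consists of the coalition's inputs and of the keys
(or their principal roots) for its input and output wires.
These keys are $\kappa_j = c_j/z(X_j)$, so they are determined
by $(c_1, \dots, c_L)$ and the coalition's inputs and outputs.
By~(\ref{masked}), the point $(c_1, \dots, c_L)$ is uniform over $\T^L$,
whatever the inputs. The distribution of the view therefore depends only
on the coalition's inputs and outputs, and the leakage is 0.

\begin{lemma}
\label{opening}
Suppose that $n \ge 1$ parties open a polynomial $p$ of size $d$
at a point $x \in [-1,1]^d$ with $|p(x)| \ge 1$.
Then, they end by broadcasting a label of $c = p(x)/\overline{p(x)}$.
They never divide by zero, and the number of operations and the absolute values
of all numbers are bounded in terms of $n$ and $d$.
For every coalition that omits a party, including the empty coalition,
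the distribution of the view depends on $p$ and $x$ only through $c$ and $x$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n = 1$, the only such coalition is empty,
and it sees only $(Sc, S)$. The other claims are clear.

Let $n \ge 2$. By (a) of Theorem~\ref{multiplier}, $w(x)$ is bounded
and nonzero, so party $n$ computes a point $J \in \T$ using bounded numbers.
By~(\ref{inner}) and~(\ref{next}), $p'(y) = S\, \lambda(x, J)\, p(x)$,
where $S$ is the scale of party $n$. By (c), we have $|p'(y)| \ge 1$
and $p'(y)/\overline{p'(y)} = c$.
The inductive hypothesis now gives all claims except the one about views.
For that claim there are two cases.

First, suppose that party $n$ is outside the coalition.
The view is then generated from $(v, y) = (Ub,\, S U\Phi/\sqrt{M})$
by a random procedure that makes no further use of $p$.
Any two pairs of vectors with the same norms and the same inner product differ
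by a unitary map, and $U$ is Haar-distributed and independent of $(b, \Phi)$.
So the distribution of $(Ub, U\Phi)$ given $(b, \Phi)$ depends only
on $\|b\|$, $\|\Phi\|$, and $b^*\Phi$. The first of these is constant.
The second depends only on $x$, because $|J| = 1$. The third is
\begin{equation}
b^* \Phi = \frac{p(x)}{|p(x)|} \cdot \lambda(x, J)\, |p(x)|.
\end{equation}
The first factor is one of the two square roots of $c$.
By (d), the second factor has a fixed symmetric distribution.
Hence the distribution of $b^*\Phi$ depends only on $c$.
Since $S$ is independent of everything else, the distribution of $(v, y)$
depends only on $c$ and $x$.

Second, suppose that party $n$ is in the coalition.
The coalition then omits one of the parties $1$, \dots, $n-1$.
Condition on $(w, U, S, \lambda)$. By the inductive hypothesis,
the distribution of the coalition's view of the inner opening depends only
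on $c$ and $y$. The point $y$ is a function of $x$ and $(w, U, S)$.
By (a), the distribution of $(w, U, S)$ does not depend on $p$.
So the distribution of the whole view again depends only on $c$ and $x$.
\end{proof}

\section{Proof of Theorem~\ref{roundoff}}
\label{roundproof}

The divisor $|w(x)|^2$ can be tiny, so the computed $J$ can be far
from the exact one. This does no harm, because (c) of Theorem~\ref{multiplier}
holds for every $J \in \T$.

For any nonzero $W = W_1 + iW_2$, evaluating
$(W_1^2 - W_2^2 + 2iW_1W_2)/(W_1^2 + W_2^2)$ with rounding gives a result
within an absolute constant times $\epsilon$ of $W/\overline{W} \in \T$.
Consequently, every computed label is within $C_0\epsilon$ of an exact label
of $\tilde W/\overline{\tilde W}$, where $\tilde W$ is the computed number
being normalized and $C_0$ is an absolute constant.
Call this point of the circle $\tilde c_l$ for wire $l$.
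We show by induction that $\tilde c_l = \kappa_l\, z(\tilde X_l)$,
where $\tilde X_1$, $\tilde X_2$, \dots\ is a $K\epsilon$-perturbed evaluation.
Below, implied constants depend only on $n$ and $\beta$.

For an input wire, $\tilde c_l = \kappa_l\, z(Y) + O(\epsilon)$,
where $Y$ is the input. For a gate with operands $j$ and $k$,
let $Y$ be the exact result of the gate on $\tilde X_j$ and $\tilde X_k$.
By hypothesis, these three values obey the bounds for admissibility.
Compare the computed opening with a reference opening in exact arithmetic.
The reference starts from the exact labels of $\tilde c_j$ and $\tilde c_k$
just described. In place of each $J$, it uses $\tilde w/\overline{\tilde w}$,
where $\tilde w$ is the computed value of the corresponding $w(x)$.

By (c), party~1 in the reference opening obtains a number $W$ with $|W| \ge 1$
and $W/\overline{W} = \kappa_l\, z(Y)$.
The two openings differ by $O(\epsilon)$ in their starting labels,
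in the dealer's numbers, and in each $J$. All their other steps up to $W$ are
boundedly many additions and multiplications of bounded numbers.
Thus $\tilde W = W + O(\epsilon)$, and again
$\tilde c_l = \kappa_l\, z(Y) + O(\epsilon)$.
The implied constant is the same at every wire, since $C_0$ is absolute.

As $|Y| \le \beta$, the inverse of~(\ref{cayley}) is Lipschitz
on a neighborhood of $z(Y)$ of fixed size.
So $\tilde c_l = \kappa_l\, z(\tilde X_l)$ with $\tilde X_l = Y + O(\epsilon)$,
which completes the induction. Finally, the denominator in~(\ref{decode}) is
at least $1/(5\beta^2)$, so decoding an output adds an error $O(\epsilon)$.

\section{Proof of Theorem~\ref{nodivision}}
\label{newtonproof}

Let $C$ be the largest of the constants of Theorem~\ref{multiplier} that occur
in the $n-1$ levels of an opening, and set $t = \ln(2n(C+10)/\delta)$.
We modify the protocol as follows.

The dealer replaces by the constant 1 every polynomial $w$
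with $\min |w| < t^{-C}$ on the cube. Each party replaces the computation
of $W^2/|W|^2$ by $k$ steps of~(\ref{goldschmidt}).
The initial value $R_0$ of $R$ is now at least $t^{-2C}/C'$,
and the final values satisfy
\begin{equation}
(A, R) = R \cdot (W^2/|W|^2,\, 1), \qquad
0 \le 1 - R = (1 - R_0)^{2^k} \le \exp(-2^k R_0).
\end{equation}
So some $k = O(\ln t) = O(\ln\ln(1/\delta))$ ensures that $1 - R \le e^{-t}$.
All iterates have $|A| = R \le 1$.

A party that publishes a label now broadcasts $(SA, SR)$.
A party that forms $\Phi$ uses $R^{5-m} A^m$ in place of $J^m$
and $R^{5-m} \overline{A}^{\,m}$ in place of $J^{-m}$, for $0 \le m \le 5$.
This gives exactly $R^5 \Phi$. In either case, the message is the one
prescribed in Section~\ref{smpc}, with the scale $S$ replaced by $SR^e$,
where $e = 1$ or $e = 5$. Since $SR^e \in [1/5, 1/2]$, and since (c)
of Theorem~\ref{multiplier} holds for every $J \in \T$,
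the protocol still publishes an exact label of every $c_j$, using bounded numbers.
The recipient of an output stops at the pair $(N_j, D_j)$ in~(\ref{decode}).

To bound the leakage, we couple the modified protocol with the original one.
Both use the same inputs and the same draws by the dealer, except for the scales,
which we treat in the order of their use.
Given all the other draws and all earlier scales, $R$ is determined
and $SR^e$ is uniform over $[R^e/4, R^e/2]$. Its total variation distance
from the uniform distribution over $[1/4, 1/2]$ is $2(1-R^e) \le 10e^{-t}$.
We can thus choose the scale $S^*$ of the original protocol
to be conditionally uniform over $[1/4, 1/2]$ and equal to $SR^e$
except with probability $10e^{-t}$.

There are at most $nL$ scales and at most $nL$ polynomials $w$.
By~(\ref{tail}), outside an event of probability at most
$nL(C+10)e^{-t} = L\delta/2$, no $w$ is replaced and every $S^*$ equals $SR^e$.
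The two protocols then send identical messages.
Moreover, a coalition's view of the modified protocol is then a fixed function
of its view of the original protocol. Indeed, each member computes
its own values of $R$ from that view, and its scales are $S = S^*/R^e$.
The original protocol has leakage 0, so the triangle inequality bounds
the leakage of the modified protocol by $L\delta$.

\section{Proof of Theorem~\ref{lower}}
\label{lowerproof}

We first show that some message depends noticeably on $X_1$ even when $X_2 = 0$.
We then show that its second moment cannot be nearly constant in $X_1$.
We may assume that $\delta \le 1/2$. Put $q = 2^M$ and $\Lambda = (2K)^q$.

Fix the dealer's numbers. Each number held by a party is a polynomial
in that party's input and in the messages received from the other party.
Let these arguments range over $[-K, K]$. If $a$ bounds both the values
and the Lipschitz constants (in the maximum norm) of all numbers so far,
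then $2a^2$ bounds them after one more operation.
Starting from $a = K$, we find that all Lipschitz constants are
at most $\Lambda/2$.

Let $\Gamma(y)$ be the largest difference between corresponding messages
in the runs on inputs $(1, y)$ and $(-1, y)$, with the same dealer's numbers.
In the run on $(1, y)$, let $\Delta(y)$ be the largest change in a message
of party~1 that results from changing its input to $-1$
while keeping the messages that it receives fixed.
Thus $\Delta(y)$ is a function of the view of party~1. The triangle inequality
and induction over the messages, respectively, give
\begin{equation}
\label{compare}
\Delta(y) \le \Lambda\, \Gamma(y) \quad\hbox{and}\quad
\Gamma(y) \le \Lambda^M \Delta(y).
\end{equation}

For $y = 1$, the two runs end with pairs $(D, D)$ and $(-D', D')$. Hence
$\Lambda\, \Gamma(1) \ge |D + D'| + |D - D'| \ge 2/K$.
By~(\ref{compare}), $\Delta(1) \ge \Lambda^{-M-2}$ almost surely.
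Party~1 has no output, so $\Delta(0) \ge \Lambda^{-M-2}$ with probability
at least $1 - \delta \ge 1/2$. In that event, $\Gamma(0) \ge \Lambda^{-M-3}$.
There are at most $M$ messages. So one of them, whose value
on inputs $(x, 0)$ we denote by $Y(x)$, satisfies
\begin{equation}
\label{moves}
\|Y(1) - Y(-1)\|_2 \ge \Lambda^{-M-3}/\sqrt{2M} \ge \Lambda^{-M-4},
\end{equation}
where $\|\cdot\|_2$ is the root mean square over the dealer's numbers.

The message $Y(x)$ is a polynomial in $x$ of degree at most $q$,
with bounded random coefficients. So $V(x) = \E(Y(x)^2)$ is a polynomial
of degree at most $2q$. For $-1 \le x \le 1$, the input and output of party~2
are both 0, and so $|V(x) - V(0)| \le K^2\delta$.

We use two classical facts, both in~\cite{rivlin}, about a real polynomial
of degree at most $k$ that is bounded by 1 on $[-1,1]$.
It is bounded by $(2R)^k$ on $[-R, R]$ for $R \ge 1$ (Chebyshev),
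and its derivative is bounded by $k^2$ on $[-1,1]$ (Markov).

Let $R = \Lambda^{M+7}$, and suppose that $\delta \le (2R)^{-2q}$.
The first fact gives $V(x) \le 2K^2$ on $[-R, R]$.
Let $Z = (Y(1) - Y(-1))/\|Y(1) - Y(-1)\|_2$.
By the Cauchy--Schwarz inequality, the polynomial $P(x) = \E(Z\, Y(x))$ is
bounded by $\sqrt{2}\, K$ on $[-R, R]$. The second fact, rescaled, gives
\begin{equation}
\|Y(1) - Y(-1)\|_2 = P(1) - P(-1) \le \frac{3Kq^2}{R} < \Lambda^{-M-4},
\end{equation}
which contradicts~(\ref{moves}). Therefore
$\delta > (2R)^{-2q} \ge \Lambda^{-2q(M+8)}$, which is~(\ref{lowerbound}).

\end{document}
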